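# The Price of a Hard BLER Guarantee in Link Adaptation from ACK/NACK Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-Order Link Adaptation (SOLA) learns contextual rates with $O(d\log T)$ throughput regret, but places no limit on decoding failures. We ask how much throughput is lost if every $W$ consecutive slots may contain at most $\alpha W$ NACKs, on every sample path. For i.i.d. contexts, a binding target $\alpha$ and $T=nW$ slots, the optimal regret is $\Theta\big(n^2\log(1+W^{1/3}/n)\big)$, even when the channel is known. There is a phase transition at $W=T^{3/4}$, and we determine the exact leading constant on both sides of it. A polynomial-time variant of SOLA meets the guarantee for every feedback sequence and attains the optimal order, with an additive $O(d\log T)$ for learning the channel. No fixed safety margin attains this order.

## 1 Introduction

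A link is judged by its block error rate (BLER) as well as its goodput. Outer-loop link adaptation (Sampath et al., 1997) and SALAD (Wiesmayr et al., 2025) steer the BLER toward a target. SOLA (Anonymous, 2027) maximizes goodput with logarithmic regret, and reduces outage in its experiments by subtracting a fixed margin from the rate. We study a guarantee that a receiver could audit at any moment: the last $W$ slots never contain more than $\alpha W$ failures.

**Random consumption.** The scheduler chooses the probability of a NACK, and the channel chooses the outcome. Leaving part of the NACK budget unused has a first-order cost. Varying the rate to cancel fluctuations has a second-order cost.

**Overlapping windows.** If the budget applied separately to $n$ disjoint frames, each would cost $\Theta(\log W)$. With sliding windows, the timing of failures in one frame restricts their timing in the next. This interaction dominates the regret.

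**This paper.** Write $T=nW$. The optimal regret is as follows, where $v=\alpha(1-\alpha)$, and $\lambda^*$ and $-\chi$ are the first and second derivatives of the goodput–BLER frontier at $\alpha$.

| Window | Optimal regret |
|---|---|
| $1\ll W\ll T^{3/4}$ | $(\tfrac12+o(1))\,\chi^{1/3}(3\pi\lambda^*v)^{2/3}\,TW^{-2/3}$ |
| $W\asymp T^{3/4}$ | $\Theta(\sqrt T)$ |
| $T^{3/4}\ll W\le T$ | $(\tfrac12+o(1))\,\chi v\,(T/W)^2\log(W^4/T^3)$ |

Thus $n$ long frames cost $n^2$ times as much as one, when $n$ is fixed. Logarithmic regret survives only if the window is a constant fraction of the horizon.

**Summary of Contributions.**

1. **The price of the guarantee.** We find its order for all numbers of frames and its constant in both phases.
2. **An algorithm.** Ledger-SOLA pays this price and SOLA's learning cost additively.
3. **A separation.** Every fixed rate rule, stopped when the budget is exhausted, has regret $\Omega(T/\sqrt W)$.

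## 2 Related Works

**Threshold feedback.** We use the model and estimator of Anonymous (2027). The same Online Newton Step (ONS) approach was analyzed for pricing by Xu & Wang (2021). Neither analysis constrains failures.

**Budgets.** The closest results concern pricing with one terminal budget and known demand, where the gap to the fluid benchmark is $\Theta(\log T)$ (Jasin, 2014; Wang & Wang, 2022). This corresponds to $n=1$. Elumar et al. (2025) constrain all prefixes. Hosseini et al. (2026) impose exact sliding-window constraints on the actions of a linear bandit, whereas we constrain random outcomes. Similar tradeoffs between slack and control effort arise for a single queue (Berry & Gallager, 2002; Kim & Randhawa, 2018). We know of no earlier tight regret bound for sliding windows with random consumption.

**Non-intersecting paths.** Folding a moving sum into paths and applying the formula of Karlin & McGregor (1959) is a classical device (Shepp, 1971; Naus, 1974). The exponent $n^2/2$ and the repulsion coefficient $\pi^2/6$ are familiar in the physics of such paths (Fisher, 1984). Window constraints also appear in coding (Wu et al., 2017), and conditioning a reference process is standard in control with relative-entropy cost (Todorov, 2009). Goodput loss is not a relative entropy. We therefore need estimates that are uniform in the number of paths and stable under occasional large interventions.

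## 3 Problem Formulation

**Problem setting.** In slot $t$ the scheduler sees $x_t\in\mathbb R^d$, and either idles or picks a rate $\rho_t\in[0,\rho_{\max}]$. A transmission delivers $\rho_t$ if $\rho_t\le x_t^\top\theta^*+N_t$, and otherwise produces a NACK. Let $y_t$ indicate a NACK. Idling delivers nothing and has $y_t=0$. This option is necessary because every rate can fail.

**Assumption 1 (SOLA's model).** Contexts have bounded norm, and $\theta^*$ lies in a known compact convex set $\mathcal H$. The $N_t$ are i.i.d. with known CDF $F\in C^2$. On a compact interval containing all values of $\rho-x^\top\theta$, the density $f$ is positive, and $\log F$ and $\log(1-F)$ have strictly negative second derivatives.

Let $[\mu_-,\mu_+]$ be the smallest closed interval containing all values of $x^\top\theta$. Charging $\lambda$ per NACK gives the objective
$$\Gamma_\lambda(\rho,\mu)=\rho\,(1-F(\rho-\mu))-\lambda F(\rho-\mu).$$

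**Assumption 2 (Binding target).** Contexts are i.i.d. from an unknown law, independently of the noise. For a known compact interval $\Lambda\subset(0,\infty)$ and all $(\mu,\lambda)\in[\mu_-,\mu_+]\times\Lambda$, the maximum of $\Gamma_\lambda(\cdot,\mu)$ is positive and is attained at some $\rho(\mu,\lambda)\in(0,\rho_{\max})$. The NACK probability $Q(\lambda)$ of the rule $x\mapsto\rho(x^\top\theta^*,\lambda)$ satisfies $[\alpha-\varepsilon_0,\alpha+\varepsilon_0]\subset Q(\Lambda)$ for a known $\varepsilon_0>0$.

If the unconstrained optimal rates are interior, continuity gives such $\Lambda$ and $\varepsilon_0$ for all targets slightly below the unconstrained BLER.

**The frontier.** Let $h=f/(1-F)$. The maximizer is the unique solution of $(\rho+\lambda)h(\rho-\mu)=1$. By implicit differentiation it is $C^1$, with $0\le\partial_\mu\rho\le1$ and $\partial_\lambda\rho<0$. The equation also shows that $F(\rho(\mu,\lambda)-\mu)=P(\mu+\lambda)$ for a known $C^1$ function $P$ with $P'<0$. Define
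$$\Phi(\lambda)=\mathbb E\max_\rho\Gamma_\lambda(\rho,x^\top\theta^*),\qquad g(p)=\min_{\lambda\in\Lambda}\{\Phi(\lambda)+\lambda p\}.$$
Any one-slot rule with NACK probability $p$ has expected goodput at most $g(p)$. Since $\Phi'=-Q$, equality is attainable for $p\in Q(\Lambda)$, and there $g'=Q^{-1}$. Put $\lambda^*=g'(\alpha)>0$, $\chi=-g''(\alpha)>0$ and $v=\alpha(1-\alpha)$.

**Regret formulation.** Let $T=nW$, $m=\lfloor\alpha W\rfloor$ and $\xi=W/n^3=W^4/T^3$. A binary sequence is *compliant* if every $W$ consecutive entries contain at most $m$ ones. A policy is compliant if $(y_t)$ is compliant almost surely. Define
$$\mathrm{Reg}=Tg(\alpha)-\mathbb E[\text{total goodput}].$$
The comparator knows the channel and meets the target only in expectation. Let $\mathrm{Reg}^*$ be the infimum over compliant policies that know $\theta^*$ and the context law.

Constants $c,C>0$ may depend on $\alpha$ and the fixed quantities in the assumptions, but not on $T$, $W$ or $d$. We take $W$ larger than such a constant.

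## 4 Algorithm: Ledger-SOLA

**A compliant code.** Split time into $n$ frames of length $W$. Split every frame in the same way into $J$ segments, with lengths $\ell_j$ differing by at most one. Given an integer $D\ge1$, choose integers $m_j$ within one of $(m-D+1)\ell_j/W$, with sum $m-D+1$.

Let $Z^j_k(u)$ count the ones among the first $u$ slots of segment $j$ of frame $k$. The code $\mathcal C\subset\{0,1\}^T$ is defined by
$$Z^j_k(\ell_j)=m_j,\qquad Z^j_{k+1}(u)-Z^j_k(u)\le D-1\qquad\text{for all }j,k,u.$$
A window is either a frame, with $m-D+1$ ones, or has $m-D+1+Z^j_{k+1}(u)-Z^j_k(u)$ ones for some $j,k,u$. So all codewords are compliant.

We use two choices, separated by a large constant $\xi_0=\xi_0(\alpha)$:

- **Long windows** ($\xi\ge\xi_0$): $J=1$ and $D=n$.
- **Short windows** ($\xi<\xi_0$): $J=\lceil W^{1/4}\rceil$ and $D=\lceil sW^{1/3}\rceil$, for a fixed $s>0$.

> **Algorithm 1: Ledger-SOLA.** Maintain SOLA's estimate $\theta_t$ and a binary ledger $\tilde y$. In slot $t$:
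>
> 1. Among codewords that extend $\tilde y_1,\dots,\tilde y_{t-1}$, let $p_t$ be the fraction with a one in position $t$.
> 2. If $|p_t-\alpha|>\varepsilon_0$, idle and draw $\tilde y_t\sim\mathrm{Ber}(p_t)$.
> 3. Otherwise choose $\lambda_t\in\Lambda$ to minimize $|\widehat Q_t(\lambda)-p_t|$, where $\widehat Q_t(\lambda)=\frac1{t-1}\sum_{i<t}P(x_i^\top\theta_t+\lambda)$ and $\widehat Q_1=0$. Transmit at rate $\rho(x_t^\top\theta_t,\lambda_t)$, set $\tilde y_t=y_t$, and apply SOLA's undiscounted ONS update.

The *informed* version replaces $\theta_t$ and $\widehat Q_t$ by $\theta^*$ and $Q$.

**Remark (Computation).** For each $j$, the code asks that the lattice paths $u\mapsto kD-Z^j_k(u)$ be disjoint and have prescribed endpoints. Delete the vertices already traversed, keeping the current one as a source. The number of completions is then a determinant of at most $n\times n$ path counts (Gessel & Viennot, 1985). Hence $p_t$ is computable in time polynomial in $T$.

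## 5 Theoretical Analysis

**Theorem 1 (Price of the guarantee).** *Under Assumptions 1 and 2,*
$$c\,n^2\log(1+\xi^{1/3})\le\mathrm{Reg}^*\le C\,n^2\log(1+\xi^{1/3}).$$
*Moreover:*

*(L) If $\xi\to\infty$, then $\mathrm{Reg}^*=(\frac12+o(1))\,\chi v\,n^2\log\xi$.*

*(S) If $\xi\to0$ and $W\to\infty$, then $\mathrm{Reg}^*=(\frac12+o(1))\,\chi^{1/3}(3\pi\lambda^*v)^{2/3}\,nW^{1/3}$.*

**Theorem 2 (Learning).** *Ledger-SOLA is compliant for every sequence of contexts and feedback. Under Assumptions 1 and 2, and for any fixed $s$, its regret is at most $C_s\,\mathrm{Reg}^*+Cd\log T$. The factor $C_s$ can be replaced by $1+o(1)$ in limit (L), and also in limit (S) if $s=s^*:=(\pi^2\chi v^2/(3\lambda^*))^{1/3}$.*

**Proposition 3 (Fixed margins).** *Suppose a policy applies one fixed rule from contexts to rates, except that it idles when the preceding $W-1$ slots contain $m$ NACKs. Its regret is at least $cT/\sqrt W$, even if the rule depends on $\theta^*$ and $W$.*

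The theorems rest on three lemmas. Let $\mathbb P_\alpha$ be the i.i.d. $\mathrm{Ber}(\alpha)$ law, and put
$$\mathrm{kl}(q)=\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(\alpha)),\quad B(q)=g(\alpha)+\lambda^*(q-\alpha)-g(q),\quad \kappa=\chi v,\quad\gamma=\lambda^*/\kappa.$$
Taylor expansion and the convexity of $B$ give
$$c\,\mathrm{kl}\le B\le C\,\mathrm{kl}\ \text{ on }[0,1],\qquad B(q)/\mathrm{kl}(q)\to\kappa\ \text{ as }q\to\alpha.\tag{1}$$

For a compliant adapted binary process, let $q_t$ be the conditional probability of a one given the history before slot $t$. This history excludes $x_t$. Let $L\ge0$ be $nm$ minus the number of ones, and set
$$K=\mathbb E\sum_t\mathrm{kl}(q_t),\qquad K_\varepsilon=\mathbb E\sum_t\mathrm{kl}(q_t)\,\mathbb I\{|q_t-\alpha|\le\varepsilon\},\qquad I_{\mathcal C}=-\log\mathbb P_\alpha(\mathcal C).$$

The first lemma separates control from learning.

**Lemma 4 (Throughput reduction).** *Every compliant policy satisfies $\mathrm{Reg}\ge\lambda^*\mathbb EL+\mathbb E\sum_tB(q_t)$. For Ledger-SOLA, with $q_t$, $K$ and $K_\varepsilon$ referring to the ledger,*
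$$K\le I_{\mathcal C}+\mathcal E,\qquad \mathrm{Reg}\le\lambda^*nD+\mathbb E\sum_tB(q_t)+C(K-K_{\varepsilon_0})+\mathcal E,$$
*where $\mathcal E=Cd\log T$. For the informed version, $\mathcal E=0$.*

The second shows that compliance forces a cost even if large interventions are almost free. Define
$$M=\tfrac12n^2\log\xi\ \text{ in (L)},\qquad M=nW^{1/3}\min_{s>0}\Big(\gamma s+\frac{\pi^2v}{6s^2}\Big)\ \text{ in (S)}.$$
The minimizer is $s^*$, and $\kappa M$ is the leading term claimed in Theorem 1.

**Lemma 5 (Cost of compliance).** *In either limit there is $\varepsilon=\varepsilon(n,W)\to0$ such that, uniformly over compliant processes,*
$$\gamma\,\mathbb EL+K_\varepsilon+o(1)K\ge(1-o(1))M.$$

The third shows that the code matches this bound.

**Lemma 6 (Size of the code).** *The long-window code has $I_{\mathcal C}\le\frac12n^2\log\xi+Cn^2$. The short-window code has $I_{\mathcal C}\le\big(\frac{\pi^2v}{6s^2}+o(1)\big)nW^{1/3}$ as $W\to\infty$, uniformly in $n$. In particular, both codes are nonempty.*

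Appendices A–C prove the lemmas, and Appendix D combines them.

## 6 Discussions

With a calibrated fading law, learning the channel is cheaper than meeting a sliding-window guarantee whenever $W=o(T)$ and $d$ is fixed. In both phases, the fading and context laws enter the leading constant only through $\lambda^*$ and $\chi$.

**Limitations and Extensions.** The regret bounds require i.i.d. contexts, continuous rates, immediate feedback and a known horizon. We take $T$ to be a multiple of $W$ so that compliance implies the comparator's average constraint. Attaining the exact constant in (S) requires tuning the scalar $s$, while attaining the optimal order does not. We have not determined the constant when $\xi$ tends to a positive finite limit.

## A Proof of the Throughput Reduction (Lemma 4)

Let $r_t$ be the expected goodput in slot $t$ given the earlier history. Then
$$g(\alpha)-r_t=\lambda^*(\alpha-q_t)+B(q_t)+\big(g(q_t)-r_t\big).\tag{2}$$
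When $q_t$ is the true NACK probability, the last term is nonnegative. Summing proves the first claim. From now on, $q_t$ refers to the ledger.

**Step 1: estimation.** Let $\mathcal T$ be the set of transmission slots. Equations (36)–(37) of Anonymous (2027) give
$$\mathbb E\sum_{t\in\mathcal T}\big(x_t^\top(\theta_t-\theta^*)\big)^2\le Cd\log T.$$
Their derivation applies to any non-anticipating rates in $[0,\rho_{\max}]$, with idle slots treated as zero losses. Put $e_t^2=\mathbb E_x(x^\top(\theta_t-\theta^*))^2$. Membership in $\mathcal T$ is determined before $x_t$ is drawn, so the same bound holds for $\mathbb E\sum_{t\in\mathcal T}e_t^2$.

Let $\Delta_t$ be the supremum over $\mathcal H\times\Lambda$ of the absolute difference between the population mean of $P(x^\top\theta+\lambda)$ and its mean on $x_1,\dots,x_{t-1}$. Set $\Delta_1=1$. These functions are Lipschitz images of a bounded affine class, so symmetrization and contraction give $\mathbb E\Delta_t\le C/\sqrt t$. The Efron–Stein inequality then gives $\mathbb E\Delta_t^2\le C/t$.

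**Step 2: one transmission.** For $t\in\mathcal T$ we have $\sup_\Lambda|\widehat Q_t-Q|\le Ce_t+\Delta_t$ and $|q_t-Q(\lambda_t)|\le Ce_t$. Since $p_t\in Q(\Lambda)$, the choice of $\lambda_t$ yields
$$|q_t-p_t|\le C(e_t+\Delta_t).\tag{3}$$
The maximum of $\Gamma_{\lambda_t}$ is interior, its second derivative in $\rho$ is bounded, and $\rho(\cdot,\lambda_t)$ is 1-Lipschitz. Hence $r_t-\lambda_tq_t\ge\Phi(\lambda_t)-Ce_t^2$, so $g(q_t)-r_t\le Ce_t^2$.

On idle slots, $q_t=p_t$ and $|q_t-\alpha|>\varepsilon_0$, so $g(q_t)-r_t\le C\,\mathrm{kl}(q_t)$.

**Step 3: summation.** The ledger always extends to a codeword: in step 2 of the algorithm it follows the code's conditional law, and in step 3 both continuations exist because $0<p_t<1$. Thus $\alpha T-\sum_t\tilde y_t\le nD$, and summing (2) gives the regret bound.

All codewords have the same weight, so the uniform law on $\mathcal C$ is $\mathbb P_\alpha(\cdot\mid\mathcal C)$. On every sample path, therefore,
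$$\sum_t\log\frac{\mathrm{Ber}(p_t)(\tilde y_t)}{\mathrm{Ber}(\alpha)(\tilde y_t)}=I_{\mathcal C}.$$
Taking expectations gives $K=I_{\mathcal C}+\mathbb E\sum_t\mathrm{KL}(\mathrm{Ber}(q_t)\|\mathrm{Ber}(p_t))$. The summand vanishes on idle slots. On other slots it is at most $(q_t-p_t)^2/(p_t(1-p_t))\le C(q_t-p_t)^2$. Now apply (3) and Step 1. In the informed version all these errors vanish. ∎

## B Proof of the Cost of Compliance (Lemma 5)

**Step 1: removing large interventions.** Suppose $V:\{0,1\}^T\to\mathbb R$ changes by at most $\tau$ when one bit is flipped. Form $y'$ by replacing $y_t$ with a fresh $\mathrm{Ber}(\alpha)$ bit whenever $|q_t-\alpha|>\varepsilon$.

The chain rule and convexity give $\mathrm{KL}(\mathrm{law}(y')\|\mathbb P_\alpha)\le K_\varepsilon$. By Pinsker's inequality, the expected number of replacements is at most $K/(2\varepsilon^2)$. With $\varepsilon=\tau^{1/4}$, the Gibbs variational inequality applied to $y'$ gives
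$$-\log\mathbb E_\alpha e^{-V}\le\mathbb EV(y)+K_\varepsilon+\sqrt\tau\,K.\tag{4}$$
We will choose $V$ with $\tau\to0$ in each limit.

**Step 2: a determinant bound.** Let $\varphi(\omega)=1-\alpha+\alpha e^{i\omega}$, so that $|\varphi(\omega)|^2=1-4v\sin^2(\omega/2)$. For a strictly increasing integer vector $z$, define the translation-invariant Gram determinant
$$\mathcal G_b(z)=\det\Big[\frac1{2\pi}\int_{-\pi}^{\pi}|\varphi(\omega)|^be^{i(z_k-z_l)\omega}\,d\omega\Big]_{k,l}.$$
Start independent walks with steps $-\mathrm{Ber}(\alpha)$ at $z$. They cannot change order without meeting. By the Karlin–McGregor formula, the probability $\Pi$ that they remain disjoint for $\ell$ steps and end at $z'$ is
$$\Pi=\det\big[\mathbb P(\mathrm{Bin}(\ell,\alpha)=z_k-z'_l)\big]_{k,l}.$$
Write the entries by Fourier inversion and apply $|\det\langle a_k,b_l\rangle|^2\le\det\langle a_k,a_l\rangle\det\langle b_k,b_l\rangle$. Splitting the factor $\varphi^\ell$ evenly, or placing it on one side, gives
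$$\Pi^2\le\min\{\mathcal G_\ell(z)\mathcal G_\ell(z'),\ \mathcal G_{2\ell}(z)\}.\tag{5}$$

Let $X_k(u)$ count the ones in the first $u$ slots of frame $k$. Compliance implies
$$X_{k+1}(u)-X_k(u)\le m-X_k(W).\tag{6}$$

**Step 3: long windows.** Define
$$d_k=\max_{0\le u\le W}(X_{k+1}(u)-X_k(u)),\qquad V=\frac1{\log\xi}\Big(\sum_{k<n}d_k+\sum_{k\le n}|X_k(W)-m|\Big).$$
Here $\tau=3/\log\xi$. By (6), compliant sequences have $V\le2L/\log\xi\le\gamma L$ for large $\xi$.

Sequences with $V>n^2\log\xi$ contribute at most $\xi^{-n^2}$ to $\mathbb E_\alpha e^{-V}$. For the rest, fix all $d_k$ and $X_k(W)$, and put $z_k=\sum_{l<k}(d_l+1)$. The paths $z_k-X_k$ are disjoint. Their starting points lie in an interval of length $N=Cn^2\log^2\xi$, and so do their endpoints.

Translate either set into $[0,N]$. Approximating each $e^{iz_l\omega}$ by its first $k$ Taylor terms is an approximation of rank at most $k$. Since $|\varphi|^W\le e^{-cW\omega^2}$, the $(k+1)$st largest eigenvalue of the Gram matrix is at most
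$$n\int_{\mathbb R}e^{-cW\omega^2}\frac{(N\omega)^{2k}}{(k!)^2}\,d\omega\le\frac{Cn}{\sqrt W}\,\frac{(CN^2/W)^k}{k!}.$$
Multiply over $0\le k<n$, using $n/\sqrt W\le\xi^{-1/2}$, $n^k/k!\le e^n$ and $N^2/(nW)\le C\xi^{-1}\log^4\xi$. By (5),
$$\Pi\le\xi^{-n^2/2}(C\log\xi)^{4n^2}.$$
The sum of $e^{-V}$ over all values of the $d_k$ and $X_k(W)$ is at most $(C\log\xi)^{2n}$. Therefore $-\log\mathbb E_\alpha e^{-V}\ge(\frac12-o(1))n^2\log\xi$, and (4) proves the lemma in (L).

**Step 4: short windows.** Among the first $\lceil W^{1/3}\rceil$ frames, choose a frame $k_1$ contributing at most $K/W^{1/3}$ to $K$. Choose $k_2$ likewise among the last $\lceil W^{1/3}\rceil$ frames. These choices are deterministic, and $n':=k_2-k_1+1=(1-o(1))n\ge W^{1/3}$.

Use $J=\lceil W^{1/4}\rceil$ segments, and define
$$w_j=\sum_{k=k_1}^{k_2-1}\max_{0\le u\le\ell_j}\big(Z^j_{k+1}(u)-Z^j_k(u)\big),\qquad V=\frac\gamma J\sum_jw_j.$$
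Here $\tau=2\gamma/J$. If segment $j$ starts after slot $u_j$ of the frame, then (6) telescopes to $w_j\le L+X_{k_1}(u_j)-X_{k_2}(u_j)$. For $k\in\{k_1,k_2\}$, Pinsker and Cauchy–Schwarz give $|\mathbb EX_k(u)-\alpha u|\le(W^{2/3}K/2)^{1/2}$. Hence
$$\mathbb EV(y)\le\gamma\,\mathbb EL+\gamma\,\xi^{1/6}(K+nW^{1/3}).\tag{7}$$

Now work under $\mathbb P_\alpha$ and fix a segment, of length $\ell\sim W^{3/4}$. Fix the individual maxima in $w_j$, and suppose their sum is $w\le n'\sqrt W$. As in Step 3, they determine starting points $z\subset[0,w+n']$ for $n'$ disjoint paths. Put $N=w+n'+\lceil n'W^{3/10}\rceil$.

The matrix defining $\mathcal G_{2\ell}(z)$ has entries $\beta(z_k-z_l)$, where $\beta$ is the mass function of a difference of two independent $\mathrm{Bin}(\ell,\alpha)$ variables. Replace $\beta$ by its periodization modulo $N$. By Hoeffding's inequality, the absolute row sums of the change, and hence its operator norm, are at most
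$$2\exp\big(-n'^2W^{3/5}/(2\ell)\big)\le e^{-\sqrt W}.$$

The new matrix is a principal submatrix of a circulant with eigenvalues $|\varphi(2\pi r/N)|^{2\ell}$. The largest $n'$ of these have $|r|\le n'/2$. They equal $\exp(-(1+o(1))v\ell(2\pi r/N)^2)$, which exceeds $e^{-\sqrt W}$. Cauchy interlacing, Weyl's inequality, the estimate $\sum r^2=(1+o(1))n'^3/12$ and (5) give
$$\Pi\le2^{n'}\exp\Big(-(1-o(1))\frac{\pi^2v\ell n'^3}{6N^2}\Big).$$
With $\sigma=N/(n'W^{1/3})$, it follows that
$$e^{-\gamma w/J}\,\Pi\le2^{n'}\exp\Big(-\frac{n'W^{1/3}}J\Big[(1-o(1))\Big(\gamma\sigma+\frac{\pi^2v}{6\sigma^2}\Big)-o(1)\Big]\Big).$$

There are at most $W^{2n'}$ choices of maxima and endpoints. This factor is negligible because $W^{1/3}/J\gg\log W$. Values $w>n'\sqrt W$ contribute at most $e^{-\gamma n'\sqrt W/J}$, which is also negligible. Thus $\mathbb E_\alpha e^{-\gamma w_j/J}\le e^{-(1-o(1))M/J}$.

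The $w_j$ depend on disjoint sets of bits, so $\mathbb E_\alpha e^{-V}\le e^{-(1-o(1))M}$. Combining this with (4) and (7) proves the lemma in (S). ∎

## C Proof of the Code-Size Bound (Lemma 6)

**Step 1: reduction to a positive matrix.** Let $\bar p_j=m_j/\ell_j$ and
$$G_j=\big[\mathbb P(\mathrm{Bin}(\ell_j,\bar p_j)=m_j+(k-l)D)\big]_{k,l\le n}.$$
The Karlin–McGregor formula and a change of measure give
$$I_{\mathcal C}=\sum_j\big(-\log\det G_j+n\ell_j\,\mathrm{kl}(\bar p_j)\big).$$
Since $|\bar p_j-\alpha|\le D/W+1/\ell_j$, the second terms total at most $Cn(D^2+J^2)/W$. This is within the stated error in both cases.

Drop the index $j$, and let $\psi$ be the characteristic function of $\mathrm{Bin}(\ell,\bar p)-\ell\bar p$. Near zero, its argument is $O(\ell|\omega|^3)$. So $\operatorname{Re}\psi\ge|\psi|/2$ for $|\omega|\le c\ell^{-1/3}$, while $|\psi|\le e^{-c'\ell^{1/3}}$ on the rest of $[-\pi,\pi]$.

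For a real unit vector $b$, put $R_b(\omega)=\sum_kb_ke^{i(k-1)\omega}$. Then
$$b^\top Gb=\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}\psi(\omega)\,|R_b(D\omega)|^2d\omega\ge b^\top Ab-2e^{-c'\ell^{1/3}},$$
where the symmetric matrix $A$ is defined by
$$b^\top Ab=\frac1{2\pi}\int_{-\pi}^\pi a(\omega)|R_b(\omega)|^2d\omega,\qquad a(\omega)=\frac{|\psi(\omega/D)|}{2D}.$$
The Ostrowski–Taussky inequality states that $|\det G|\ge\det\frac{G+G^\top}2$ when the latter matrix is positive definite (Horn & Johnson, 2013, §7.8). Also $\det G\ge0$, since it is a probability. Hence
$$A\succeq4e^{-c'\ell^{1/3}}\,\mathrm{Id}\quad\Longrightarrow\quad\det G\ge2^{-n}\det A.\tag{8}$$

**Step 2: short windows.** Uniformly on $[-\pi,\pi]$,
$$\log a(\omega)=-\log(2D)-(1+o(1))\frac{v\ell\omega^2}{2D^2}\ge-C_sW^{1/12}.$$
Since $\ell^{1/3}\sim W^{1/4}$, (8) applies. Apply Jensen's inequality to each vector of an orthonormal eigenbasis of $A$, and use $\sum_b|R_b|^2=n$. This gives
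$$\log\det A\ge\frac n{2\pi}\int_{-\pi}^{\pi}\log a=-n\log(2D)-(1+o(1))\frac{\pi^2vn\ell}{6D^2}.$$
Summing over segments proves the claim, because $J\log(4D)=o(W^{1/3})$.

**Step 3: long windows.** Put $\delta=\xi^{-1/2}$. On $[0,\delta]$ we have $|\psi(\omega/n)|\ge e^{-W\delta^2/n^2}=e^{-n}$.

Let $b$ be a unit vector supported on the first $k$ coordinates. Interpolate $R_b$ at the angles $\omega_r=\omega+r\delta/k$, for $0\le r<k$ and $\omega\in[0,\delta/k]$. The nodes satisfy $|e^{i\omega_r}-e^{i\omega_{r'}}|\ge|r-r'|\delta/(2k)$. On the unit circle, the moduli of the Lagrange basis polynomials therefore sum to at most
$$\sum_r\frac{(4k/\delta)^{k-1}}{r!\,(k-1-r)!}\le(8e/\delta)^{k-1}.$$
Since $\max|R_b|\ge1$, we get $\sum_r|R_b(\omega_r)|^2\ge(\delta/(8e))^{2k-2}$. Integrating over $\omega$ gives $b^\top Ab\ge e^{-Cn}\delta^{2k-1}$.

By the Courant–Fischer theorem, this bounds the $k$th largest eigenvalue of $A$ from below. The smallest eigenvalue is thus at least $e^{-Cn}\xi^{-n}$. As $\ell^{1/3}=n\xi^{1/3}$, (8) applies for large $\xi_0$. Multiplying the eigenvalue bounds gives $\det G\ge e^{-Cn^2}\xi^{-n^2/2}$. ∎

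## D Proofs of the Main Results

**Compliance.** The ledger ends in $\mathcal C$ whatever the feedback, as shown in Appendix A. Since $y_t\le\tilde y_t$, Ledger-SOLA is compliant.

**Sharp lower bounds.** Take $\varepsilon$ from Lemma 5. By Lemma 4, (1) and Lemma 5, every compliant policy has
$$\mathrm{Reg}\ge\kappa\gamma\,\mathbb EL+(\kappa-o(1))K_\varepsilon+c(K-K_\varepsilon)\ge(\kappa-o(1))M.$$

**Sharp upper bounds.** Use $s=s^*$ in (S). In both limits, Lemma 6 gives $\gamma nD+I_{\mathcal C}\le(1+o(1))M$. By Lemma 4,
$$\gamma nD+K\le(1+o(1))M+\mathcal E.$$
The ledger is itself compliant and has $L\le nD$. Applying Lemma 5 to it and subtracting gives
$$K-K_\varepsilon\le o(M)+C\mathcal E.$$
Lemma 4 and (1) now yield
$$\mathrm{Reg}\le\kappa\gamma nD+(\kappa+o(1))K_\varepsilon+C(K-K_\varepsilon)+\mathcal E\le(\kappa+o(1))M+C\mathcal E.$$
Taking $\mathcal E=0$ proves (L) and (S). Taking $\mathcal E=Cd\log T$ proves the sharp statements of Theorem 2.

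**All values of $\xi$.** Lemma 4 and (1) give $\mathrm{Reg}\le C(nD+I_{\mathcal C}+\mathcal E)$. By Lemma 6, this is at most $C_sn^2\log(1+\xi^{1/3})+C\mathcal E$ for either code.

Conversely, (L) supplies a constant $\xi_1\ge e$ such that $\mathrm{Reg}^*\ge cn^2\log\xi$ whenever $\xi\ge\xi_1$. If $\xi<\xi_1$, group the frames into blocks of $n_0=\lfloor(W/\xi_1)^{1/3}\rfloor\le n$ frames. Conditional on the past, the policy on each block is compliant, so it has regret at least $cn_0^2$. The leftover frames have nonnegative regret by Lemma 4. Hence
$$\mathrm{Reg}^*\ge\lfloor n/n_0\rfloor cn_0^2\ge c'nW^{1/3}\ge c'n^2\log(1+\xi^{1/3}).$$
This completes the proofs of Theorems 1 and 2. ∎

**Proof of Proposition 3.** Let the rule have NACK probability $p$. Its expected goodput per use is at most $\Phi(\lambda^*)+\lambda^*p$, and $\Phi(\lambda^*)>0$. Suppose it is used $U$ times in a frame and produces $Y\le m$ NACKs. The frame's regret is at least
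$$\Phi(\lambda^*)\,\mathbb E(W-U)+\lambda^*\,\mathbb E(\alpha W-Y),$$
and both random variables are nonnegative.

Realize $Y$ as the sum of the first $U$ of $W$ independent $\mathrm{Ber}(p)$ trials. By monotonicity in $p$ and the central limit theorem, the applicable event below has probability bounded away from zero.

- If $p\le\alpha$: all $W$ trials contain at most $\alpha W-\sqrt W$ ones. Then $\alpha W-Y\ge\sqrt W$.
- If $p>\alpha$: the first $W-\lceil\sqrt W\rceil$ trials contain more than $m$ ones. Then $W-U\ge\sqrt W$.

Each of the $n$ frames therefore costs at least $c\sqrt W$. ∎
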